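# How many parties does a stable clustering need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clustering model with a unique solution, such as Nesterov's convex electoral model, depends continuously on the data. We study how many centers (parties) it needs in order to come within a factor $\alpha$ of the optimal $K$-median or root-mean-square $K$-means cost. The data lie in the unit ball of $\mathbb R^m$, $m\ge2$, the number of observations is large, and a small additive error $\epsilon$ is allowed.

For $c\ln K\le\alpha\le K/80$, with an absolute constant $c$, the answer is $K+mK/\alpha$, up to factors polylogarithmic in $mK/\epsilon$. The lower bound is topological. It holds for all continuous rules and down to $\alpha=1$, so a constant ratio requires $\Omega(mK)$ parties when $K$ is large. Conversely, we construct electoral systems with a unique equilibrium, reached after logarithmically many elections. Up to polylogarithmic factors, they use $mK^{1+\delta}$ parties for ratio $O(1/\delta)$, and $mK^{O(\gamma^{-6})}$ parties for ratio $1+\gamma$.

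**Keywords:** soft clustering, convex clustering, electoral models, approximation guarantees, Borsuk–Ulam theorem.

## 1 Introduction

**Motivation.** The classical clustering objectives have many local minima, so the answer of a numerical method depends on its starting point. Nesterov [15] removed this ambiguity by treating observations as voters and cluster centers as political parties. If the parties are sufficiently attached to their core values, repeated elections converge to the unique minimizer of a convex potential. Sum-of-norms clustering [11] obtains uniqueness from a different convex problem.

The paper [15] asks for guarantees on both the efficiency of clustering methods and the quality of their solutions, and it supplies the first kind. We address the second: *can a model with a unique solution be guaranteed to produce good clusters?*

For voters $V=(v_1,\dots,v_N)$ in the unit ball $\mathbb B\subset\mathbb R^m$, our benchmark is

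$$
\mathrm{opt}(V)=\min_{|A|\le K}\Big[\frac1N\sum_{i=1}^N\min_{a\in A}\|v_i-a\|^p\Big]^{1/p},\qquad p\in\{1,2\}. \tag{1.1}
$$

For $p=1$ this is the $K$-median cost. For $p=2$ it is the square root of the $K$-means cost. A model may use $n$ parties, and on every input its cost must be at most $\alpha\cdot\mathrm{opt}(V)+\epsilon$.

Without uniqueness, $O(K)$ centers give a constant ratio in any dimension, by a simple sampling method [1]. With uniqueness, the number of centers must grow with the dimension. Put $\ell=\ln(mK/\epsilon)$. For $m\ge2$, $N\ge mK^2$ and $0<\epsilon\le1/(2K^2)$, we prove that every continuous rule has

$$
n\ \ge\ \max\Big\{K,\ \frac{mK}{480\,\alpha}\Big\}\qquad\text{whenever } 1\le\alpha\le K/80, \tag{1.2}
$$

and that the following numbers of parties suffice.

| Ratio $\alpha$ | Number of parties | |
|---|---|---|
| $1+\gamma$, with $0<\gamma\le1/2$ | $m\ell^3K^{O(\gamma^{-6})}$ | Theorem 4 |
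| $640/\delta$, with $0<\delta\le1$ | $O(mK^{1+\delta}\ell^5)$ | Theorem 3 |
| any $\alpha\ge c\ln K$ | $6K+O(mK\ell^6/\alpha)$ | Theorem 5 |
| $3200K$ | $6K$ | Theorem 5 |

Thus (1.2) is tight up to a power of $\ell$ for $c\ln K\le\alpha\le K/80$. For constant $\alpha>1$, the dependence on $m$ is tight up to logarithms, but a gap remains in the exponent of $K$. We do not optimize the constants or the moduli of continuity.

The closest earlier work concerns mobile facility location. Durocher [7] showed that, for $K\ge3$, no $K$ facilities of bounded speed can approximate the $K$-center of moving clients. Van der Hoog et al. [12] dropped the speed limit and obtained ratio two for planar $K$-center. Their centers may depend on the trajectory of the clients, whereas a unique equilibrium depends only on the present data. Carlsson and Mémoli [3] proved stability of single-linkage hierarchies. Dunlap and Mourrat [6] found data on which sum-of-norms clustering fails. Topological obstructions to continuous choice are classical in voting theory [4] and in root finding [19]. We know of no earlier bounds relating the dimension to the number of centers of a continuous clustering rule. Borrowed techniques are credited where they are used.

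**Contents.** Section 2 shows that uniqueness implies continuity. Section 3 proves the lower bounds. Section 4 introduces layered electoral systems, which always have a unique equilibrium. Sections 5 and 6 construct such systems with a constant ratio and with ratio $1+\gamma$. In Section 7 we allow parties to merge and split, and obtain the remaining upper bounds.

**Notation and generalities.** Throughout, $K\ge2$, $\alpha\ge1$ and $p\in\{1,2\}$. In the upper bounds, $0<\epsilon\le1/2$ unless stated otherwise. Constants in $O(\cdot)$ are absolute.

The norm is Euclidean, $B(x,r)$ is a closed ball, and $\rho(v,X)$ is the distance from $v$ to the set $X$. We write $t_+=\max\{t,0\}$ and $\varphi(t)=\min\{1,t_+\}$. Measures are nonnegative, $|\lambda|$ is the total mass of $\lambda$, and $[x]$ is the unit mass at $x$. The function $\mathrm{opt}(\cdot)$ is continuous, and the minimum in (1.1) is attained with $A\subset\mathbb B$.

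## 2 Models with a unique outcome

**Definition 1** A *rule* assigns to each $V\in\mathbb B^N$ finitely supported probability measures $P_1(V),\dots,P_N(V)$ on $\mathbb R^m$. The points of their supports are the *parties*, and $P_i$ describes the vote of voter $i$.

- The rule is *continuous* if all $P_i$ are weakly continuous in $V$.
- It has *size* $n$ if there are never more than $n$ parties.
- It has *$n$ permanent parties* if there are continuous maps $x_1,\dots,x_n:\mathbb B^N\to\mathbb R^m$ such that every party is one of the points $x_l(V)$.
- It has *guarantee* $(\alpha,\epsilon)$ if, for all $V$,

$$
\mathrm{cost}(V)\stackrel{\rm def}{=}\Big[\frac1N\sum_{i=1}^N\int\|v_i-x\|^p\,dP_i(x)\Big]^{1/p}\le\alpha\cdot\mathrm{opt}(V)+\epsilon .
$$

The parties in [15] are permanent. In a general continuous rule, parties may also appear, vanish, merge and split, as they do in sum-of-norms clustering. We assume no symmetry between the voters and no invariance under rotations.

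**Lemma 1** *Let $Z$ be a compact metric space of states, and let the outcome $(P_i(V,z))_{i=1}^N$ be continuous in $(V,z)$. Let $Z_*(V)$ be the set of minimizers of $\Phi(V,\cdot)$, or the set of fixed points of $T(V,\cdot)$, where $\Phi$ or $T$ is jointly continuous. Suppose that, for every $V$, this set is nonempty and all its elements give the same outcome. Then this outcome is a continuous rule.*

**Proof:**
Let $V_t\to V$ and $z_t\in Z_*(V_t)$. Every subsequence of $\{z_t\}$ has a limit point, and this point belongs to $Z_*(V)$. Hence the outcomes at $V_t$ converge to the outcome at $V$. $\square$

So lower bounds for continuous rules apply to the model of [15] on a compact set of opinions, for any parameters that make it stable and any core values depending continuously on the data. They also apply to nonconvex models whose solution is unique up to relabeling.

## 3 Lower bounds

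Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\mathbb S$ be the unit sphere of $\mathbb F^q$. The inner product is linear in its first argument. We need a standard product form of the Borsuk–Ulam theorem (compare [8]).

**Lemma 2** *Let $F_{j,k}:\mathbb S^J\to\mathbb F$, $1\le j\le J$, $1\le k\le q-1$, be continuous. Suppose that for all scalars $\zeta_1,\dots,\zeta_J$ of modulus one,*

$$
F_{j,k}(\zeta_1u_1,\dots,\zeta_Ju_J)=\zeta_j^{e_k}F_{j,k}(u_1,\dots,u_J),
$$

*where $e_k=k$ for $\mathbb F=\mathbb C$ and $e_k=1$ for $\mathbb F=\mathbb R$. Then these functions have a common zero.*

**Proof:**
The function $F_{j,k}$ is a section of the line bundle $\mathcal O(e_k)$, pulled back from the $j$th factor of $(\mathbb FP^{q-1})^J$. In the complex case, the direct sum of these bundles has top Chern class $\prod_j(q-1)!\,y_j^{q-1}$. This class is nonzero in the cohomology ring $\mathbb Z[y_1,\dots,y_J]/(y_1^q,\dots,y_J^q)$. In the real case, the top Stiefel–Whitney class is $\prod_jy_j^{q-1}$, which is nonzero in the same ring modulo two. A nowhere vanishing section would force the class to vanish [14]. $\square$

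Both lower bounds use one family of electorates. Regard $\mathbb F^q$ as a coordinate subspace of $\mathbb R^m$, and assume $N\ge2Jq$. Put $h=1/(2J)$. Choose points $o_1,\dots,o_J$ on a diameter of $\mathbb B$ so that the open balls of radius $2h$ around them are disjoint and lie in $\mathbb B$. Divide the voters into $J$ groups whose sizes differ by at most one.

Take $g_1,\dots,g_N\in\mathbb F^q$ such that any $q$ of them are linearly independent. By compactness, there is $t_0>0$ such that, for every $u\in\mathbb S$, at most $q-1$ indices satisfy $|\langle g_i,u\rangle|<t_0$. For $u=(u_1,\dots,u_J)\in\mathbb S^J$, place voter $i$ of group $j$ at

$$
v_i(u)=o_j+h\,\frac{\langle g_i,u_j\rangle}{\max\{t_0,|\langle g_i,u_j\rangle|\}}\,u_j . \tag{3.1}
$$

The electorate $V(u)$ is continuous in $u$. It does not change when the $u_j$ are multiplied by scalars of modulus one.

Call a voter of group $j$ *regular* if it lies in $\{o_j+h\zeta u_j:|\zeta|=1\}$. This set is a circle for $\mathbb F=\mathbb C$ and a pair of points for $\mathbb F=\mathbb R$. Each group has at most $q-1$ irregular voters, and hence at least $N/J-q\ge N/(2J)$ regular ones. Define

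$$
\chi_j(x)=(2h-\|x-o_j\|)_+,\qquad z_j(x)=\langle u_j,x-o_j\rangle,
$$

where $x-o_j$ is first projected onto $\mathbb F^q$. Say that $x$ *serves* group $j$ if $\chi_j(x)z_j(x)\ne0$. A point serves at most one group.

If $x$ does not serve group $j$, then it is at distance at least $h$ from each regular voter of this group. This is clear when $\chi_j(x)=0$. When $z_j(x)=0$, it holds because $z_j$ is 1-Lipschitz and has modulus $h$ at the regular voters.

**Theorem 1** *Let $m\ge2$, $N\ge mK^2$ and $0\le\epsilon\le1/K$. Every continuous rule of size $n$ with guarantee $(\alpha,\epsilon)$ satisfies*

$$
\alpha\ \ge\ \frac{mK}{40\,(m+6n)} . \tag{3.2}
$$

**Proof:**
Take $\mathbb F=\mathbb C$, $q=\lfloor m/2\rfloor$ and $J=2\lfloor n/q\rfloor+1\le1+6n/m$. It suffices to prove $40\alpha J\ge K$. We may therefore assume $J\le K$, and then $N\ge2Jq$. By Lemma 2, there is $u$ at which all the functions

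$$
F_{j,k}(u)=\sum_{i=1}^N\int\chi_j(x)\,z_j(x)^k\,dP_i(V(u))(x)
$$

vanish. Consider the electorate $V(u)$.

Suppose that group $j$ is served by at least one and at most $q-1$ parties. Collecting equal values of $z_j$, we get $\sum_sw_s\zeta_s^k=0$ for $k=1,\dots,q-1$. Here there are at most $q-1$ distinct nonzero numbers $\zeta_s$, and the weights $w_s$ are positive. This contradicts the nonsingularity of the Vandermonde matrix.

Thus every served group uses at least $q$ parties, and at most $\lfloor n/q\rfloor<J/2$ groups are served. At least $N/4$ voters are therefore at distance at least $h$ from all parties. Consequently, $\mathrm{cost}\ge h/4=1/(8J)$.

On the other hand, place $\lfloor K/J\rfloor\ge K/(2J)$ equally spaced centers on each circle. Regular voters are within $2\pi hJ/K$ of a center. The others are within $2h$, and their fraction is at most $Jq/N\le\frac12(J/K)^2$. Hence

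$$
\mathrm{opt}\le(2\pi+\sqrt2)\,hJ/K\le4/K .
$$

The guarantee now gives $1/(8J)\le5\alpha/K$. $\square$

For $\alpha\le K/80$, inequality (3.2) gives $n\ge mK/(480\alpha)$. To complete the proof of (1.2), distribute the voters evenly among $K$ points with spacing $2/(K-1)$ on a diameter. Then $\mathrm{opt}=0$, while fewer than $K$ parties give a cost greater than $1/(2K^2)$.

With permanent parties, accepting a large ratio does not help.

**Theorem 2** *Let a rule with $n$ permanent parties have guarantee $(\alpha,\epsilon)$.*

*(a) If $\epsilon\le1/(2K^2)$ and $N>\alpha^2mK^4$, then $n\ge m\lfloor K/2\rfloor$.*

*(b) If $\epsilon=0$ and $N\ge2^{K-1}$, then $n\ge2^{K-1}$.*

**Proof:**
(a) Take $\mathbb F=\mathbb R$, $q=m$ and $J=\lfloor K/2\rfloor$. Let $u$ be a common zero of

$$
F_{j,k}(u)=\sum_{l=1}^n l^k\,\chi_j(x_l)\,z_j(x_l),\qquad x_l=x_l(V(u)).
$$

By the Vandermonde argument, each group is served by none of the $x_l$ or by at least $m$ of them. If $n<mJ$, some group is not served, so $\mathrm{cost}\ge h/(2J)\ge1/K^2$. But the centers $o_j\pm hu_j$ give

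$$
\mathrm{opt}\le h\,(Jm/N)^{1/2}<1/(2\alpha K^2).
$$

This contradicts the guarantee.

(b) We prove the following for $j=0,\dots,K-1$. If $V$ has at most $K-j$ distinct points and at least $2^j$ voters stand at $a$, then $x_l(V)=a$ for at least $2^j$ indices $l$.

For $j=0$, this follows from $\mathrm{opt}(V)=0$. For $j\ge1$, move $2^{j-1}$ voters from $a$ to a point $a'\ne a$. By induction, each of $a$ and $a'$ is occupied by at least $2^{j-1}$ of the $x_l$. Let $a'\to a$ along a sequence on which these indices are fixed, and use continuity. The case $j=K-1$ gives the statement. $\square$

Part (b) shows that the additive error cannot be omitted in Theorems 3 and 4 below.

## 4 Layered electoral systems

We first make the set of opinions finite without losing continuity. For $\eta\in(0,1/100]$, put

$$
\Omega=B(0,2)\cap\frac{\eta}{\sqrt m}\mathbb Z^m,\qquad\Lambda=m\ln\frac{5m}{\eta},\qquad\text{so that }|\Omega|\le e^\Lambda .
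$$

Round $v\in\mathbb B$ to the random point $\hat v\in\Omega$ with coordinates $\frac\eta{\sqrt m}\lfloor\frac{\sqrt m}\eta v^{(j)}+\zeta\rfloor$, using one uniform $\zeta\in[0,1)$ for all coordinates. Then $\|\hat v-v\|\le\eta$. The law of $\hat v$ has at most $m+1$ atoms, and its probabilities are continuous in $v$.

Given weights $\theta_i\in[0,1]$, define

$$
\nu=\frac1N\sum_{i=1}^N\theta_i\,\mathrm{Law}(\hat v_i),\qquad E(\nu,X)=\Big[\int\rho(\omega,X)^p\,d\nu\Big]^{1/p}.
$$

All $\theta_i$ equal one, except in the application in Section 7.

As in [15], a party responds to its voters by solving a strongly convex problem. For a measure $\lambda$ on $\Omega$, an exponent $s\in\{1,2\}$ and a tolerance $\tau>0$, the response is

$$
x^{(s)}(\lambda)=\arg\min_{\|x\|\le2}\Big\{\int\|\omega-x\|^s\,d\lambda+\frac{\|x\|^2}{4\tau}\Big\}.
$$

It is continuous in $\lambda$, by the argument of Lemma 1. It satisfies

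$$
\int\|\omega-x^{(s)}(\lambda)\|^s\,d\lambda\le\int\|\omega-a\|^s\,d\lambda+\frac1\tau,\qquad a\in\Omega. \tag{4.1}
$$

**Definition 2** In a *layered system*, the parties are divided into $H$ generations. Each party has a *constituency*: a measure on $\Omega$, bounded by $\nu$, that depends continuously on $\nu$ and on the positions of the parties of earlier generations. In an *election*, every party moves to the response to its current constituency.

By induction, generation $t$ takes its final positions after $t$ elections, whatever the initial positions are. So the system reaches its unique fixed point $X=(x_1,\dots,x_n)$ after $H$ elections, and it is stable in the sense of [15, Definition 1]. The fixed point is continuous in $\nu$. One election consists of $n$ strongly convex problems in $\mathbb R^m$, each with at most $(m+1)N$ distance terms.

At the fixed point, let voter $i$ choose $x_l$ with probability proportional to $(\rho(v_i,X)+\eta-\|v_i-x_l\|)_+$. This is a continuous rule with permanent parties. By Minkowski's inequality,

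$$
\begin{aligned}
\Big[\frac1N\sum_i\theta_i\int\|v_i-x\|^p\,dP_i\Big]^{1/p}&\le E(\nu,X)+2\eta,\\
E(\nu,A)&\le\Big[\frac1N\sum_i\theta_i\,\rho(v_i,A)^p\Big]^{1/p}+\eta .
\end{aligned} \tag{4.2}
$$

The systems below are built by a random choice made once, before any data are seen. With probability at least $1/2$, the resulting deterministic system works for all $N$ and all $V$.

## 5 Constant ratio with almost $mK$ parties

**Theorem 3** *For every $\delta\in(0,1]$, there is a layered system with $O(mK^{1+\delta}\ell^5)$ parties, $O(\ell)$ generations, and guarantee $(640/\delta,\epsilon)$.*

Each party will address the dissatisfied voters in a fixed subset of $\Omega$. We build these subsets from the locality-sensitive hash of Datar et al. [5]. Their role resembles that of expanders in sparse recovery [2], and the repeated treatment of the residual follows [9].

Fix a scale $r\ge\eta$, and put $R=32r/\delta$ and $\sigma=\delta/8$. Let $T=2^d$ be the least power of two greater than one with $T^{1-2\sigma}\ge2\cdot10^6K\ln T$. Set

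$$
\kappa=T^{-\sigma},\qquad s_0=\frac{\kappa}{64K},\qquad D=\lceil3000\,\Lambda T^\sigma\ln T\rceil,\qquad L=TD .
$$

These choices ensure

$$
\kappa D\ge3000\,\Lambda\ln(e/s_0),\qquad 10D/s_0\le\Lambda T. \tag{5.1}
$$

We also have $T^{1-2\sigma}=O(K\ln K)$ and $\frac{1+\sigma}{1-2\sigma}\le1+\frac\delta2$. Therefore $L=O(\Lambda K^{1+\delta}\ln^2K)$.

**Lemma 3** *There is a random family $C_1,\dots,C_L\subset\Omega$ which has the following properties with probability at least $1-e^{-\Lambda}$.*

*(i) Every point of $\Omega$ lies in at most $2D$ of the sets.*

*(ii) Any two points at distance at most $2r$, possibly equal, lie together in at least $\kappa D/2$ of the sets.*

*(iii) For any list of $M\le10/s_0$ points, at most $4\Lambda M$ of the sets contain two listed points at distance greater than $R$.*

**Proof:**
Generate the sets independently, as follows. Partition $\Omega$ into cells according to the $d$ integers $\lfloor\langle g_a,\omega\rangle/R+\zeta_a\rfloor$, $a=1,\dots,d$. Here the $g_a$ are standard Gaussian vectors, the $\zeta_a$ are uniform on $[0,1)$, and all are independent. Keep each cell with probability $1/T$, pairwise independently, and take the union of the kept cells.

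Let $Z$ be a standard normal variable. Two points at distance $t$ receive the same $a$th integer with probability $\mathbb E(1-t|Z|/R)_+$. For $t\le2r$, this is at least $1-\sigma/2\ge2^{-\sigma}$. For $t>R$, it is at most $(2\pi)^{-1/2}<1/2$.

Hence one set contains a given point with probability $1/T$. It contains a given near pair with probability at least $\kappa/T$, and a given far pair with probability at most $2/T^2$. By Chernoff's bounds, (i) or (ii) fails with probability at most

$$
e^{\Lambda-D/3}+e^{2\Lambda-\kappa D/8}\le2e^{-373\Lambda}.
$$

For a fixed list, the count in (iii) is a sum of independent indicators. By (5.1), its mean is at most $LM^2/T^2\le\Lambda M$. It exceeds $4\Lambda M$ with probability at most $e^{(e-1)\Lambda M-4\Lambda M}\le e^{-2\Lambda M}$. There are at most $e^{\Lambda M}$ lists. So the total probability of failure is at most $2e^{-373\Lambda}+\sum_{M\ge2}e^{-\Lambda M}\le e^{-\Lambda}$. $\square$

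Fix a family with these properties, and take $\tau=1/(s_0\eta^3)$.

**Lemma 4** *Let $\lambda$ be a measure on $\Omega$ with $|\lambda|\ge\eta^2$. Suppose that at least half of its mass lies within distance $r$ of a set $A$ with $|A|\le K$. Then at least a quarter of its mass lies within distance $4R$ of the points $y_l=x^{(1)}(\lambda|_{C_l})$, $l=1,\dots,L$.*

**Proof:**
Normalize $\lambda$ to a probability measure, keeping the same points $y_l$. The error term in (4.1) becomes at most $s_0\eta$. Let $U$ be the set of points farther than $4R$ from all $y_l$, and suppose $\lambda(U)>3/4$. Put

$$
a_l=\lambda(U\cap C_l),\qquad\Sigma=\sum_{l:\,a_l\ge s_0}a_l .
$$

We derive incompatible bounds on $\Sigma$.

*Lower bound.* The sets $U\cap B(a,r)$, $a\in A$, together carry mass greater than $1/4$. Those of mass below $1/(8K)$ carry at most $1/8$. So the points $\omega\in U$ with

$$
w(\omega)\stackrel{\rm def}{=}\lambda(U\cap B(\omega,2r))\ge1/(8K)
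$$

have total mass at least $1/8$. For such a point, (ii) gives

$$
\sum_{l:\,\omega\in C_l}\lambda(U\cap C_l\cap B(\omega,2r))\ge\tfrac12\kappa D\,w(\omega).
$$

By (i), the terms below $\kappa w(\omega)/8$ contribute at most $\kappa Dw(\omega)/4$. Every term is at most $w(\omega)$. Hence $\omega$ lies in at least $\kappa D/4$ sets with $a_l\ge\kappa w(\omega)/8\ge s_0$. Integrating over $\omega$ and using (5.1), we get

$$
\Sigma\ge\kappa D/32\ge93\,\Lambda\ln(e/s_0). \tag{5.2}
$$

*Upper bound.* Let $a_l\ge s_0$ and $\omega\in U\cap C_l$. We claim that more than a quarter of the mass of $C_l$ lies outside $B(\omega,R)$. Otherwise, with $t=\|y_l-\omega\|>4R$,

$$
\int_{C_l}\big(\|u-y_l\|-\|u-\omega\|\big)\,d\lambda(u)\ge\lambda(C_l)\Big(\frac34(t-2R)-\frac t4\Big)>\frac{s_0R}2>s_0\eta,
$$

contrary to (4.1).

For $s\in[s_0,1]$, let $n(s)$ be the number of indices with $a_l\ge s$. Draw two independent samples from $\lambda$, each of size $\lceil4/s\rceil\le5/s$. If $a_l\ge s$, the first sample contains a point $\omega\in U\cap C_l$ with probability at least $1-e^{-4}$. By the claim, the second then contains a point of $C_l\setminus B(\omega,R)$ with probability at least $1-e^{-1}$.

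The product of these probabilities exceeds $1/2$. Applying (iii) to the combined sample and taking expectations, we obtain $n(s)\le80\Lambda/s$. Therefore

$$
\Sigma=s_0\,n(s_0)+\int_{s_0}^1n(s)\,ds\le80\,\Lambda\ln(e/s_0).
$$

This contradicts (5.2). $\square$

**Proof of Theorem 3:**
We may assume $\delta\ge1/\ln(3K)$, since this value already gives $K^\delta\le e$. Put $b=320/\delta$, $\eta=\epsilon/(4b)$ and $H=\lceil7\ln(1/\eta)\rceil$. For every scale $r=2^j\eta\le1$, $j\ge0$, choose a family by Lemma 3. Since $e^{-\Lambda}\le\eta/5$, all choices succeed with probability at least $1/2$.

Each scale has $L$ parties in each of $H$ generations. For a fixed scale, let $X_t$ be the set of positions of its first $t$ generations. Define

$$
\lambda_0=\nu,\qquad\lambda_t(\omega)=\nu(\omega)\,\varphi\big(\rho(\omega,X_t)/R-4\big).
$$

Party $l$ of generation $t+1$ has constituency $\lambda_t|_{C_l}$ and response $x^{(1)}$. The total number of parties is $O(\ell^2L)=O(mK^{1+\delta}\ell^5)$.

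Fix any $A$ with $1\le|A|\le K$. The measures $\lambda_t$ decrease with $t$. By Lemma 4, $|\lambda_{t+1}|\le\frac34|\lambda_t|$ as long as

$$
|\lambda_t|\ge\max\{2\nu(\rho(\cdot,A)>r),\ \eta^2\}.
$$

We have $(3/4)^H\le\eta^2$, and $\lambda_H=\nu$ at points farther than $5R$ from $X_H$. So the set $X$ of all parties satisfies

$$
\nu(\rho(\cdot,X)>5R)\le2\nu(\rho(\cdot,A)>r)+\eta^2 .
$$

For $\eta\le s<4/b$, choose the scale $r\in[s,2s)$. Then $5R\le bs$, and

$$
\nu(\rho(\cdot,X)>bs)\le2\nu(\rho(\cdot,A)>s)+\eta^2 .
$$

All distances from $\Omega$ to $X$ are at most $4$. Integrating these tail bounds gives

$$
E(\nu,X)^p\le(b\eta)^p+2b^pE(\nu,A)^p+4^p\eta^2 .
$$

Hence $E(\nu,X)\le2bE(\nu,A)+(b+4)\eta$. Together with (4.2), this yields, for arbitrary weights,

$$
\Big[\frac1N\sum_i\theta_i\int\|v_i-x\|^p\,dP_i\Big]^{1/p}\le\frac{640}\delta\Big[\frac1N\sum_i\theta_i\,\rho(v_i,A)^p\Big]^{1/p}+\epsilon. \tag{5.3}
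$$

It remains to take $\theta_i=1$ and an optimal $A$. $\square$

For $\delta=1/\ln(3K)$, we get ratio $O(\ln K)$ with $O(mK\ell^5)$ permanent parties. This matches Theorem 2(a) up to a factor $O(\ell^5)$.

## 6 Ratio close to one

**Theorem 4** *For every $\gamma\in(0,1/2]$, there is a layered system with $m\ell^3K^{O(\gamma^{-6})}$ parties, $O(\ell)$ generations, and guarantee $(1+\gamma,\epsilon)$.*

After rescaling $\gamma$, it suffices to obtain ratio $1+60\gamma$ for $\gamma\le1/100$.

The voters will answer a short questionnaire, and there will be one party for each list of answers. The questions are random Fourier features [17], which were applied to compressive clustering in [10]. The analysis adapts the information-theoretic conditioning argument of [16].

Fix a scale $r>0$, and put

$$
R=8r\gamma^{-1/p},\qquad W=R\gamma^{-1/p},\qquad\xi=\gamma^3/200,\qquad d=\lceil8\xi^{-2}\ln K\rceil .
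$$

We use two truncated distances,

$$
\psi(u,v)=1-e^{-\|u-v\|^p/W^p},\qquad\Delta(u,v)=\min\{\|u-v\|,R\}.
$$

Since $s/(1+s)\le1-e^{-s}\le s$ for $s\ge0$, our choices give

$$
\frac{\Delta(u,v)^p}{1+\gamma}\le W^p\psi(u,v)\le\|u-v\|^p,\qquad3\xi W^p\le\gamma r^p. \tag{6.1}
$$

A *question* is a random function $f(v)=\cos(\langle g,v\rangle+\zeta)$. Here $\zeta$ is uniform on $[0,2\pi]$, and $g$ is an independent Cauchy or Gaussian vector with characteristic function $e^{-\|v\|^p/W^p}$. Thus

$$
2\,\mathbb E f(u)f(v)=1-\psi(u,v). \tag{6.2}
$$

A *questionnaire* $F=(f_1,\dots,f_d)$ consists of independent questions. A voter at $\omega$ gives the answers $b\in\{\pm1\}^d$ with probability $F_b(\omega)=\prod_j\frac12(1+b_jf_j(\omega))$. Define

$$
\Psi(F,\lambda,A)=\sum_b\min_{a\in A}\int F_b(\omega)\,\psi(\omega,a)\,d\lambda .
$$

This is the least $\psi$-cost of assigning voters to $A$ on the basis of their answers alone. Put $M=\lceil(2^dK/\xi)^2\rceil$ and $S=\lceil\Lambda(M+K)/\xi^2\rceil$.

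**Lemma 5** *With probability at least $1-e^{-\Lambda}$, a list of $S$ independent questionnaires has the following property. For every measure $\lambda$ on $\Omega$ and every $A\subset\Omega$ with $1\le|A|\le K$, some listed $F$ satisfies*

$$
\Psi(F,\lambda,A)\le\int\min_{a\in A}\psi(\omega,a)\,d\lambda+3\xi|\lambda| .
$$

**Proof:**
By homogeneity, assume $|\lambda|=1$. Denote the integral on the right by $\Psi_*(\lambda,A)$.

First fix $\lambda$ and $A$, and let $F$ be random. Draw $\omega$ from $\lambda$. Let $a$ be its nearest point in $A$, and let $b$ be its answers. Put $\mathcal G_j=(f_1,b_1,\dots,f_j,b_j)$. The entropy of $a$ is at most $\ln K$. By the chain rule for mutual information, there is $j<d$ with

$$
I(a;b_{j+1}\mid\mathcal G_j,f_{j+1})\le(\ln K)/d .
$$

Using fresh randomness, draw $a'$ from the conditional law of $a$ given $\mathcal G_j$. This assignment uses only the questions and answers, so $\mathbb E\Psi(F,\lambda,A)\le\mathbb E\psi(\omega,a')$.

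The question $f_{j+1}$ is independent of $(\omega,a,a')$. Therefore (6.2) gives

$$
\mathbb E\psi(\omega,a')-\mathbb E\psi(\omega,a)=2\,\mathbb E\big[b_{j+1}\big(f_{j+1}(a)-f_{j+1}(a')\big)\big].
$$

Given $(\mathcal G_j,f_{j+1})$, the law of $(a',b_{j+1})$ is the product of the marginals of $(a,b_{j+1})$. By the Pinsker and Jensen inequalities, the right-hand side is at most $2\sqrt{2(\ln K)/d}\le\xi$. Thus

$$
\mathbb E\Psi(F,\lambda,A)\le\Psi_*(\lambda,A)+\xi .
$$

Now let $\bar\Psi$ be the average of $\Psi$ over the list. There are at most $e^{\Lambda(M+K)}$ pairs $(\hat\lambda,A)$ in which $\hat\lambda$ is the empirical measure of $M$ points of $\Omega$. Since $0\le\Psi\le1$, Hoeffding's inequality shows that all these pairs satisfy

$$
\bar\Psi(\hat\lambda,A)\le\Psi_*(\hat\lambda,A)+2\xi,
$$

except with probability $e^{\Lambda(M+K)-2S\xi^2}\le e^{-\Lambda}$.

Fix such a list. For an arbitrary $\lambda$, let $\hat\lambda$ be the empirical measure of $M$ independent draws from it. Replacing $\lambda$ by $\hat\lambda$ changes each of the at most $2^dK$ integrals in $\Psi$ by at most $M^{-1/2}$ in expected absolute value. Since $\Psi_*$ is linear in the measure,

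$$
\bar\Psi(\lambda,A)\le\mathbb E\bar\Psi(\hat\lambda,A)+\xi\le\Psi_*(\lambda,A)+3\xi .
$$

Some member of the list does at least as well as the average. $\square$

Before responding, a party discards its outlying voters. For a measure $\lambda\ne0$, define

$$
\chi(\omega)=\varphi\Big(2-\frac4{R|\lambda|}\int\Delta(\omega,u)\,d\lambda(u)\Big),\qquad y(\lambda)=x^{(p)}(\chi\lambda).
$$

For $\lambda=0$, put $\chi\lambda=0$. Since $0\le\chi\le1$, the measure $\chi\lambda$ is continuous in $\lambda$.

**Lemma 6** *For every $a\in\Omega$,*

$$
\int\min\{r,\|\omega-y(\lambda)\|\}^p\,d\lambda\le(1+\gamma)\int\Delta(\omega,a)^p\,d\lambda+\frac1\tau .
$$

**Proof:**
We may assume $\int\Delta(\omega,a)^pd\lambda<r^p|\lambda|$. Since $\Delta$ is a metric, the average of $\Delta(\omega,\cdot)$ then differs from $\Delta(\omega,a)$ by at most $r\le R/8$.

So $\chi(\omega)>0$ implies $\Delta(\omega,a)<R$, and hence $\Delta(\omega,a)=\|\omega-a\|$. Similarly, $\chi(\omega)<1$ implies $\Delta(\omega,a)\ge R/8$, and hence $r^p\le\gamma\Delta(\omega,a)^p$. Apply (4.1) to $\chi\lambda$, and the last inequality to $(1-\chi)\lambda$. $\square$

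Let $Y(\lambda)$ consist of the $S2^d$ points $y(F_b\lambda)$, over all listed $F$ and all $b$. Take the questionnaire supplied by Lemma 5. Apply Lemma 6 to each $F_b\lambda$, with the minimizing $a\in A$, and sum over $b$. By (6.1),

$$
\int\min\{r,\rho(\omega,Y(\lambda))\}^p\,d\lambda\le(1+\gamma)^2\big(E(\lambda,A)^p+\gamma r^p|\lambda|\big)+2^d/\tau. \tag{6.3}
$$

**Proof of Theorem 4:**
Put $\eta=\epsilon/100$. Choose a list by Lemma 5 for each scale $r=2^j\eta<12$, $j\ge1$. All choices succeed with probability at least $1/2$. Take $\tau$ so large that the terms $2^d/\tau$, summed over the scales, give at most $\eta^2$.

The first generation is one party with zero constituency, so $X_0=\{0\}$. Given the set $X_t$ of all earlier parties, put

$$
u(\omega)=\rho(\omega,X_t)+\eta\in[\eta,3],\qquad\lambda_r(\omega)=\nu(\omega)\Big(1-\Big|\log_2\frac{2u(\omega)}r\Big|\Big)_+ .
$$

Then $\sum_r\lambda_r=\nu$, and $r/4<u<r$ on the support of $\lambda_r$. Obtain $X_{t+1}$ by adding the parties $Y(\lambda_r)$ for all scales.

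Let $e_t=E(\nu,X_t)^p$. On the support of $\lambda_r$, the distance to $X_{t+1}$ is at most $\min\{r,\rho(\omega,Y(\lambda_r))\}$. Moreover,

$$
\sum_rr^p|\lambda_r|\le16\int u^p\,d\nu\le32(e_t+\eta^p).
$$

Summing (6.3) over the scales, we get

$$
e_{t+1}\le(1+\gamma)^2E(\nu,A)^p+33\gamma\,e_t+2\eta^p .
$$

Here $e_0\le4$, $33\gamma\le1/3$ and $(1+\gamma)^2/(1-33\gamma)\le1+60\gamma$. After $H=\lceil2\ln(1/\eta)\rceil$ steps,

$$
E(\nu,X_H)\le(1+60\gamma)E(\nu,A)+7\eta .
$$

Take for $A$ an optimal set of centers, rounded to $\Omega$. Then $E(\nu,A)\le\mathrm{opt}+2\eta$, and (4.2) gives $\mathrm{cost}\le(1+60\gamma)\mathrm{opt}+13\eta$. The number of parties is $O(\ell^2S2^d)=m\ell^3K^{O(\gamma^{-6})}$. $\square$

For $p=1$, Theorems 3 and 4 also give a quality guarantee for Nesterov's own model. Use the positions constructed above as its core values $c_l$, and minimize

$$
\frac1N\sum_{i,l}P_{il}\|v_i-x_l\|+\frac1{2\hat\tau}\sum_l\|x_l-c_l\|^2+\frac\mu N\sum_{i,l}P_{il}\ln P_{il}
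$$

over positions and voting probabilities. For $\hat\tau<\mu$, the minimizer is unique and the elections converge to it linearly [15]. Compare it with the state in which $x_l=c_l$ and every voter chooses a nearest party. The entropy term is at least $-\mu\ln n$, so the cost at equilibrium exceeds ours by at most $\mu\ln n$.

## 7 Parties that merge and split

By Theorem 2(a), sizes much smaller than $mK$ require parties that are not permanent.

**Theorem 5** *(a) There is a continuous rule of size $6K$ with guarantee $(3200K,0)$.*

*(b) There is an absolute constant $c$ such that, for every $\alpha\ge c\ln K$, some continuous rule of size $6K+O(mK\ell^6/\alpha)$ has guarantee $(\alpha,\epsilon)$.*

An isolated group of voters can be represented by its mean. A group that is not isolated lies on a long chain of groups, and there are few disjoint long chains. To make this precise, we use radii of the kind introduced by Mettu and Plaxton [13], and a graph similar to that of robust single linkage [18].

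Let $e\ge\mathrm{opt}(V)$ be positive. Denote by $d_{ij}$ the $j$th smallest distance from $v_i$ to the voters, including $v_i$ itself. The radii

$$
r_i=\min_{1\le j\le N}\max\Big\{d_{ij},\ e\Big(\frac N{Kj}\Big)^{1/p}\Big\}
$$

are positive and continuous in $(V,e)$. Call a set of voters *separated* if their balls $B(v_i,2r_i)$ are pairwise disjoint.

**Lemma 7** *A separated set has at most $2K$ elements. Moreover, $\big[\frac1N\sum_ir_i^p\big]^{1/p}\le5e$.*

**Proof:**
At most $K$ of the disjoint balls contain an optimal center. For each of the others, the voters in $B(v_i,r_i)$ are farther than $r_i$ from all optimal centers. By the definition of $r_i$, they contribute at least $e^p/K$ to $\mathrm{opt}^p$. So there are at most $K$ such balls.

Consider an optimal cluster with center $a_k$, size $N_k$ and mean $p$th power of distances $\sigma_k^p$. At least half of its voters lie in $B(a_k,2\sigma_k)$. Hence each of its voters satisfies

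$$
r_i\le\|v_i-a_k\|+2\sigma_k+e\big(2N/(KN_k)\big)^{1/p}.
$$

The normalized $p$-norms of these three terms are at most $e$, $2e$ and $2e$. $\square$

Let $G(s)$ be the graph on $\{i:r_i\le s\}$ whose edges join voters at distance at most $4s$. For the component of $i$, denote by $c_i(s)$ the mean position and by $b_i(s)$ the least radius. For $t=2^k$, $k\in\mathbb Z$, and $r_i<t$, define a party and its weight by

$$
x_{i,t}=\frac1t\int_t^{2t}c_i(s)\,ds,\qquad w_{i,t}=\varphi\Big(2-\frac{2r_i}t\Big)\cdot\frac1t\int_t^{2t}\varphi\Big(\frac{8b_i(s)}t-1\Big)ds .
$$

Put $w_{i,t}=0$ for $r_i\ge t$. For all but finitely many $s$, the graph $G(s)$ is unchanged by small perturbations of $(V,e)$. By dominated convergence, the weights are continuous, and so are the positions where they are defined. A positive weight requires $t/8<b_i(t)\le r_i<t$. In particular, only finitely many pairs $(i,t)$ matter near a given $(V,e)$.

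**Lemma 8** *The parties of positive weight occupy at most $6K$ positions. For every voter $i$ and every integer $\beta\ge1$, the ball $B(v_i,160\beta r_i)$ contains either a party of weight one, or the balls $B(v_j,2r_j)$ of $\beta+1$ separated voters.*

**Proof:**
The position $x_{i,t}$ depends only on $t$ and on the component of $i$ in $G(t)$. Consider the pairs $(t,C)$ in which $C$ is a component of $G(t)$ with least radius greater than $t/8$, and $\log_2t$ has a given residue modulo three. Choose one voter from each pair.

Let $i$ and $i'$ be chosen from different pairs $(t,C)$ and $(t',C')$, with $t'\le t$. Then $i'$ is a vertex of $G(t)$ outside $C$, because either $t'=t$ or $r_{i'}\le t/8$. Hence $\|v_i-v_{i'}\|>4t\ge2(r_i+r_{i'})$. By Lemma 7, there are at most $2K$ pairs for each residue.

For the second statement, start at $j=i$. Let $t$ be the power of two in $[2r_j,4r_j)$, and let $C$ be the component of $j$ in $G(2t)$. There are three cases.

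- *The component $C$ leaves $B(v_j,16\beta t)$.* Its edges have length at most $8t$. So for each $a=1,\dots,\beta$, it has a vertex whose distance from $v_j$ lies in $(16at-8t,16at]$. Together with $j$, these vertices are separated. Their doubled balls lie in $B(v_j,20\beta t)$, and we stop.
- *The component stays in this ball, and $b_j(2t)\ge t/4$.* Then $w_{j,t}=1$ and $x_{j,t}\in B(v_j,16\beta t)$, and we stop.
- *The component stays in this ball, and $b_j(2t)<t/4$.* Pass to a voter of $C$ with radius below $t/4$, and repeat. The new value of $t$ is at most half the old one.

The radii strictly decrease, so the process stops. The values of $t$ sum to less than $8r_i$. Hence everything found lies in $B(v_i,160\beta r_i)$. $\square$

**Proof of Theorem 5:**
Define

$$
Q_i=\sum_{j,t}w_{j,t}\,\varphi\Big(2-\frac{\|v_i-x_{j,t}\|}{160\beta r_i}\Big)\,[x_{j,t}],\qquad\theta_i=(1-|Q_i|)_+ .
$$

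Both are continuous, and $Q_i$ is supported in $B(v_i,320\beta r_i)$. If $\theta_i>0$, the second alternative of Lemma 8 holds for $i$.

(a) Take $e=\mathrm{opt}(V)$ and $\beta=2K$. By Lemma 7, all $\theta_i$ vanish. The rule $P_i=Q_i/|Q_i|$ has cost at most $320\beta\cdot5e=3200K\cdot\mathrm{opt}(V)$.

When $\mathrm{opt}(V)=0$, put $P_i=[v_i]$, which uses at most $K$ parties. The cost bound shows that the rule is continuous at these electorates as well.

(b) Let $\beta\le K$ be a positive integer, and take $e=\max\{\mathrm{opt}(V),\epsilon/(2\alpha)\}$. Scan the voters with $\theta_i>0$ in order of increasing radius. Select a voter if its ball $B(v_i,160\beta r_i)$ is disjoint from the balls already selected.

By Lemmas 7 and 8, the set $A'$ of selected points has at most $2K/\beta$ elements. Every scanned voter satisfies $\rho(v_i,A')\le320\beta r_i$. The set $A'$ is used only in the analysis. If it is empty, replace it by $\{0\}$.

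Apply the system of Theorem 3 to the weights $\theta_i$. Use $\lceil2K/\beta\rceil$ in place of $K$, accuracy $\epsilon/2$, and $\delta=1/\ln(3K)$. Denote the resulting votes by $P_i'$, and put

$$
P_i=\frac{Q_i}{\max\{1,|Q_i|\}}+\theta_iP_i' .
$$

This rule is continuous and has size $6K+O(mK\ell^5/\beta)$. By Lemma 7 and inequality (5.3) for $A'$,

$$
\mathrm{cost}\le\Big(1+\frac{640}\delta\Big)1600\,\beta e+\frac\epsilon2\le c\,\beta e\ln K+\frac\epsilon2,
$$

where $c$ is a sufficiently large absolute constant, with $c\ln2\ge3200$.

For $\alpha\ge3200K$, use part (a). Otherwise take $\beta=\lfloor\alpha/(c\ln K)\rfloor$, which lies between $1$ and $K$. Then $\mathrm{cost}\le\alpha e+\epsilon/2\le\alpha\cdot\mathrm{opt}+\epsilon$, and the size is $6K+O(mK\ell^6/\alpha)$. $\square$
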